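# The Efficiency Bound for Residual-Times-Response Estimators of the Error Variance

Claude

*Autonomous unpublished manuscript*

Alharbi and Patil estimate the error variance in nonparametric regression by averaging the products of responses and leave-one-out residuals. This paper determines how far such estimators can be improved when the leave-one-out fits are arbitrary. The design is uniform, the mean lies in a Sobolev ball of order $p\ge2$, and the errors have a regular symmetric density with six moments. Let $J\ge1$ be the error variance times the Fisher information for location. We fix a bound on the maximal bias, in an undersmoothing range that includes the bandwidth of Alharbi and Patil. The smallest worst-case second-order variance is then asymptotically that of the best quadratic estimator divided by $2J-1$. It is attained without knowledge of the error density. A finite sample lower bound, with no restriction on the bias, gives the minimax distance to the oracle estimator up to constants depending only on $p$.

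## 1. Introduction

Consider the regression model

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

whose errors are independent copies of a variable $\varepsilon$ with mean zero, variance $\sigma^2>0$ and fourth moment $\mu_4$. If the errors were observed, one could use the oracle $\hat\sigma_o^2=n^{-1}\sum\varepsilon_i^2$. Its variance is $C_2/n$, where $C_2=\mu_4-\sigma^4$. Many estimators match this value to first order, so they are compared through the next term.

The classical estimators are *quadratic*, meaning that

$$T=Y^{\top}AY,\qquad \operatorname{tr}A=1,\tag{2}$$

where $A$ depends only on the design. One family sums the squared residuals of a linear smoother. Hall and Marron (1990) obtained in this way the optimal second-order rate $n^{-8p/(4p+1)}$ for a mean with $p$ derivatives, and Buckley et al. (1988) studied the minimax choice of $A$. A second family uses differences; see Rice (1984), Hall et al. (1990), Tong and Wang (2005), and the second-order comparisons of Tong et al. (2013). More recent work concerns first-order rates when the mean is rough or the dimension is large (Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026).

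Alharbi and Patil introduced the class

$$T=\frac1n\sum_{i=1}^n\bigl(Y_i-\hat m_{-i}(x_i)\bigr)Y_i,\tag{3}$$

where $\hat m_{-i}$ does not use $Y_i$. The same products appear in the leave-out estimators of Kline et al. (2020). Alharbi and Patil analysed kernel fits and suggested that other smoothers could be used. They asked whether (3) has an advantage over squared residuals, and argued that the constants in the expansion matter more in practice than its exponents.

We call (3) a *product estimator* whenever each $\hat m_{-i}(x_i)$ is a measurable function of the design and of $(Y_j)_{j\ne i}$. This class has an intrinsic description. For a fixed design, it consists exactly of the statistics that are unbiased for $n^{-1}\sum\operatorname{Var}(Y_i)$ whenever the $Y_i$ are independent, centred and finitely supported (Lemma A.1, a variant of a result of Hoeffding, 1977). Our aim is to find the best second-order constant over the whole class. We know of no earlier bound specific to this class that covers nonlinear fits.

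## 2. The Main Results

### 2.1 The Asymptotic Results

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. We use five assumptions.

**A1:** The $x_i$ are independent $U[0,1]$ variables, independent of the errors.

**A2:** For a fixed integer $p\ge2$ and a fixed $L>0$, the mean belongs to
$$\mathcal M=\{m\in H^p[0,1]:\ \|m\|\le L,\ \|m^{(p)}\|\le L\}.$$

**A3:** The law of $\varepsilon$ is symmetric and $E\varepsilon^6<\infty$.

**A4:** The errors have a positive, absolutely continuous density $f$, with score $\rho=-f'/f\in L^2(f)$, and
$$\int\Bigl(\frac{f(y-u)}{f(y)}-1-u\rho(y)\Bigr)^2f(y)\,dy=O(|u|^3)\qquad(u\to0).$$

**A5:** The integers $k=k_n$ satisfy $n^{2/(4p+1)}=O(k)$ and $k=O(n^{2/(2p+1)})$.

The number $1/k$ acts as a bandwidth. Thus A5 covers the range from the bandwidth of Hall and Marron to that of Alharbi and Patil. Put

$$J=\sigma^2E\rho(\varepsilon)^2,\qquad b_n=\frac{L^2}{(\pi k)^{2p}},\qquad V_n=\frac{16p^2}{(2p+1)(4p+1)}\,\frac{\sigma^4k}{n^2}.$$

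Since $E\varepsilon\rho(\varepsilon)=1$, we have $J\ge1$, with equality only for normal errors. A subscript on $E$ or $\operatorname{Var}$ indicates the mean function.

**Theorem 2.1** *Suppose that A1–A5 hold and $k/n^{2/(4p+1)}\to\infty$. Let $T=T_n$ satisfy*

$$\sup_{m\in\mathcal M}|E_mT-\sigma^2|\le(1+o(1))\,b_n.\tag{4}$$

*(i) If $T$ is a product estimator, then*
$$\operatorname{Var}_0(T)\ge\frac{C_2}{n}+(1-o(1))\frac{V_n}{2J-1}.$$

*(ii) If $T$ is a quadratic estimator (2), then*
$$\operatorname{Var}_0(T)\ge\frac{C_2}{n}+(1-o(1))V_n .$$

**Remark:** The fits in (i) need not be stable, consistent or integrable. They may even depend on $f$.

We next construct an estimator that attains (i). Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of $L^2[0,1]$ such that
$$\|g^{(p)}\|^2=\sum_j a_j\langle g,\phi_j\rangle^2\quad(g\in H^p[0,1]),\qquad 0\le a_1\le a_2\le\cdots.$$
Set
$$w_j=(1-a_j/a_k)_+,\qquad d=\lfloor k/\log n\rfloor,\qquad q=\lfloor n^{1/(2p+1)}\rfloor .$$

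*Low frequencies.* Let $\Phi=(\phi_j(x_i))_{i\le n,\,j\le d}$, let $\Pi$ project onto its columns, and put $M=I-\Pi$. Suppose that $n^{-1}\Phi^\top\Phi\succeq I/2$ and that the equations $\sum_jM_{ij}^2\lambda_j=1$, $i\le n$, have a unique solution. In that case put $A=M\operatorname{diag}(\lambda)M$, and otherwise put $A=I$. In both cases $A_{ii}=1$.

*Pilot fits.* Split the indices into three sets $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of size $n_0=\lfloor n/\log n\rfloor$ and a remainder $\mathcal I_0$ of size $N$. Put
$$\tilde m_\nu=\sum_{j\le q}\Bigl(\frac1{n_0}\sum_{i\in\mathcal I_\nu}Y_i\phi_j(x_i)\Bigr)\phi_j,\qquad \nu=1,2.$$

*Transformation.* Fix odd $C^3$ functions $\psi_1,\psi_2,\dots$, with $\psi_1(y)=y$, that uniformly approximate every odd continuous function of compact support. By repeating $\psi_1$ in the list, arrange that the first three derivatives of $\psi_l$ are bounded by $l$. Let a bar denote an average over the residuals $e_i=Y_i-\tilde m_2(x_i)$, $i\in\mathcal I_3$, and put
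$$\hat c_l=\overline{\psi_l'(e)},\qquad \hat v_l=\Bigl\{\overline{e^2}\;\overline{\psi_l(e)^2}+\bigl(\overline{e\psi_l(e)}\bigr)^2\Bigr\}\Big/\hat c_l^{\,2}.$$
Let $\hat l$ be the first minimizer of $\hat v_l$ among the $l\le\log n$ with $\hat c_l\ge1/2$. Set $\hat\psi=\psi_{\hat l}/\hat c_{\hat l}$.

With $W(x,x')=\sum_{j>d}w_j\phi_j(x)\phi_j(x')$, the estimator is

$$T^*=\frac1nY^\top AY-U,\tag{5}$$

$$U=\frac1{N(N-1)}\sum_{\substack{i,j\in\mathcal I_0\\ i\ne j}}W(x_i,x_j)\,\bigl(Y_i-\tilde m_1(x_i)\bigr)\,\hat\psi\bigl(Y_j-\tilde m_2(x_j)\bigr).$$

After $\tilde m_1$ is expanded, every term of $U$ is one response multiplied by a factor that does not involve that response. Since $A_{ii}=1$, it follows that $T^*$ is a product estimator. Its definition involves $p$ and $k$, but not $f$.

**Theorem 2.2** *Under A1–A5, uniformly in $m\in\mathcal M$,*

$$\begin{aligned}
&(i)\quad |E_mT^*-\sigma^2|\le(1+o(1))\,b_n,\\
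&(ii)\quad \operatorname{Var}_m(T^*)\le\frac{C_2}{n}+(1+o(1))\frac{V_n}{2J-1},\\
&(iii)\quad E_m(T^*-\hat\sigma_o^2)^2\le(1+o(1))\Bigl(b_n^2+\frac{V_n}{2J-1}\Bigr).
\end{aligned}$$

### 2.2 Discussion

In the setting of Theorem 2.1, the best worst-case second-order variance of a product estimator is therefore $V_n/(2J-1)$. The best value for a quadratic estimator is $V_n$, which the proof of Theorem 2.2 attains on taking $\hat\psi(y)=y$. So for every non-normal law satisfying A3 and A4, the class (3) contains an estimator that improves on all estimators (2) with the same bias bound.

| Error law | $J$ | Gain $2J-1$ |
|---|---|---|
| Normal | $1$ | $1$ |
| Logistic | $\pi^2/9$ | $1.19$ |
| Student $t_7$ | $1.12$ | $1.24$ |
| Laplace | $2$ | $3$ |
| $\frac12N(-1,\tau^2)+\frac12N(1,\tau^2)$, $\tau\to0$ | unbounded | unbounded |

The factor arises in the proof as $J^2-(J-1)^2$. Information about a small oscillating mean comes from pairs of observations and is proportional to $J^2$. The score splits into a multiple of $y$ and an orthogonal remainder, which carry information in the ratio $1:(J-1)$. A product estimator is orthogonal to the product of two remainders, and so it loses $(J-1)^2$. The best transformation is accordingly not the score itself, but

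$$\psi^*(y)=\frac{2\sigma^2\rho(y)-y}{2J-1}.\tag{6}$$

Several ingredients are borrowed. Weights of the form $w_j$ occur in Buckley et al. (1988) and Donoho and Nussbaum (1990), and the equations for $\lambda$ go back to Hartley et al. (1969). The use of $U$-statistics of residuals with separate pilots follows Robins et al. (2008) and Newey and Robins (2018). Learning a score on a small subsample follows Bickel (1982). Gains from non-normal scores are known for curve estimation (Efromovich, 1996) and for spiked matrices (Perry et al., 2018).

Our lower bounds use random-sign mixtures (Ingster and Suslina, 2003) and change-of-expectation inequalities (Brown and Low, 1996; Derumigny and Schmidt-Hieber, 2023). The additional step is a comparison with a signed mixture that annihilates every possible leave-one-out term.

We did not build (5) from the kernel fit of Alharbi and Patil, because that fit has a boundary defect. It takes $\hat m_{-i}(x_i)=\sum_{j\ne i}w_{ij}Y_j$, where the $w_{ij}$ are proportional to $K((x_i-x_j)/h)$ and sum to one over $j\neq i$. We set them to zero when the denominator vanishes.

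**Proposition 2.3** *Assume A1 and A3. Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$, and let $h\to0$ with $nh/\log n\to\infty$. If $m$ is a nonzero constant, then for some $c>0$ and all large $n$ the kernel estimator satisfies*
$$\operatorname{Var}_m(T)-\frac{C_2}{n}\ge c\Bigl(\frac hn+\frac1{n^2h}\Bigr)\ge2c\,n^{-3/2}.$$

The term $h/n$ is absent from the variance expansion of Alharbi and Patil, and it dominates at their bandwidth $n^{-2/5}$. None of our proofs uses that expansion.

## 3. Finite Sample Behavior

The next bound is non-asymptotic. It needs neither a bias condition nor an error density. Let $P_u$ be the law of $\varepsilon+u$, and define
$$H(a)^2=\sup_{|u|\le a}\int\bigl(\sqrt{dP_u}-\sqrt{dP_{-u}}\bigr)^2,\qquad \mathcal R_n=\inf_T\sup_{m\in\mathcal M}E_m(T-\hat\sigma_o^2)^2,$$
where the infimum is over all product estimators.

**Theorem 3.1** *Assume A1 and A2, and let the errors be symmetric with $\mu_4<\infty$. There are $c,C>0$, depending only on $p$, with the following property. If $k$ is a positive integer and $a=Lk^{-p}$ satisfies*

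$$na^2\ge C\sigma^2,\qquad 100\,ka^2\mu_4\le\sigma^6,\qquad 100\,n^2a^2H(a)^2\le k\sigma^2,\tag{7}$$

*then $\mathcal R_n\ge ca^4$.*

**Corollary 3.2** *Under A1–A4 there are $c,C>0$, depending only on $p$, such that for all $n\ge n_1(p,L,f)$,*
$$c\le\mathcal R_n\Big/\Bigl\{L^{4/(4p+1)}\Bigl(\frac{\sigma^4}{Jn^2}\Bigr)^{4p/(4p+1)}\Bigr\}\le C .$$

Theorem 3.1 also applies when the Fisher information is infinite. For $f(y)\propto(1-y^2)_+^{\alpha-1}$ with $2-1/p<\alpha<2$, we have $H(a)^2=O(a^\alpha)$. Taking $k$ to be a large multiple of $n^{2/(1+(2+\alpha)p)}$ shows that $\mathcal R_n$ is at least of order $n^{-8p/(1+(2+\alpha)p)}$. We do not prove that this last rate is attained.

## 4. Conclusion

For uniform design, Sobolev means and regular symmetric errors, arbitrary fits in (3) can divide the best quadratic second-order variance by $2J-1$, and by no more. This constant is exact under the bias bound of Theorem 2.1. Without that bound, the minimax distance to the oracle is determined up to factors depending only on $p$. These are worst-case statements. They do not exclude a larger gain at a particular nonzero mean, and they do not say how large $n$ must be for the gain to appear.

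## Appendix

### Preliminaries

For any estimator $T$, write $S=n^{-1}\sum Y_i^2-T$. For a fixed design, $T$ is a product estimator exactly when $S(y)=\sum_iy_ig_i(y_{-i})$ for some measurable functions $g_i$.

**Lemma A.1** *(a) Let $S$ have this form, and let $Y_1,\dots,Y_n$ be independent with $0<EY_i^2<\infty$ and $ES(Y)^2<\infty$. If $Eu_i(Y_i)^2<\infty$ and $EY_iu_i(Y_i)=0$ for every $i$, then $E[S(Y)\prod_iu_i(Y_i)]=0$.*

*(b) Conversely, if a measurable $S$ satisfies $ES(Y)=0$ for all independent, centred, finitely supported $Y_i$, then $S$ has this form.*

*Proof.* For $F\subset\{1,\dots,n\}$, let $y^F$ have coordinates $y_i'$ on $F$ and $y_i$ elsewhere. Then

$$\sum_F(-1)^{|F|}\prod_{i\in F}y_i\prod_{i\notin F}y_i'\;S(y^F)=0,\tag{8}$$

because for the summand $y_ig_i(y_{-i})$ the terms $F\not\ni i$ and $F\cup\{i\}$ cancel.

Evaluate (8) at $Y$ and an independent copy $Y'$, and multiply by $\prod_iu_i(Y_i)Y_i'$. Each term is integrable, by independence and the Cauchy–Schwarz inequality. If $i\in F$, the expectation of the term contains the factor $EY_iu_i(Y_i)=0$. The remaining term, $F=\emptyset$, gives (a).

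For (b), note that $\delta_{y_i}-y_i\delta_1$ is a difference of two finitely supported positive measures with first moment zero. By multilinearity, (8) holds with $y'=(1,\dots,1)$. Solving for the term $F=\emptyset$ gives the required form. ∎

The basis $(\phi_j)$ exists because $H^p[0,1]$ embeds compactly in $L^2[0,1]$. The periodic functions have codimension $p$ in $H^p[0,1]$, and on them the eigenvalues are $(2\pi\lfloor j/2\rfloor)^{2p}$. The min–max principle therefore gives $a_j\sim(\pi j)^{2p}$. Writing $\omega=\sum w_j^2$, we obtain

$$\frac{L^2}{a_k}\sim b_n,\qquad \omega\sim k\int_0^1(1-x^{2p})^2dx,\qquad \frac{2\sigma^4\omega}{n^2}\sim V_n,\qquad \sum w_j(1-w_j)\asymp k.\tag{9}$$

Let $m_{>r}=\sum_{j>r}\langle m,\phi_j\rangle\phi_j$. The Gagliardo–Nirenberg inequality
$$\|g\|_\infty^2\le C\bigl(\|g\|^2+\|g\|^{2-1/p}\|g^{(p)}\|^{1/p}\bigr)$$
shows that $\mathcal M$ is uniformly bounded. Together with $a_j\sim(\pi j)^{2p}$, it also gives, for $m\in\mathcal M$ and $r\ge p$,

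$$\sup_x\sum_{j\le r}\phi_j(x)^2\le Cr,\qquad \|m_{>r}\|\le Cr^{-p},\qquad \|m_{>r}\|_\infty\le Cr^{1/2-p}.\tag{10}$$

### Proof of Theorem 2.1

We may assume that $E_0S^2<\infty$. With independent uniform signs $s_j$, put
$$m=\sum_js_j\sqrt{tw_j}\,\phi_j,\qquad t=\frac{L^2}{a_k\sum w_j(1-w_j)}\asymp k^{-2p-1}.$$
Then $\|m^{(p)}\|=L$ and $\|m\|^2=L^2/a_k+t\omega\asymp k^{-2p}$, so $m\in\mathcal M$ for large $n$. By (10), $\|m\|_\infty=O(k^{1/2-p})$. Since $E_mT-\sigma^2=\|m\|^2-E_mS$, condition (4) gives

$$E_mS\ge(1-o(1))\,t\omega\tag{11}$$

uniformly in the signs.

*(i)* Apply Lemma A.1 given the design, with each $u_i$ equal to $1$ or $y^2$. By symmetry of the errors, this gives $E_0S=0$ and $E_0S\varepsilon_i^2=0$. Hence

$$\operatorname{Var}_0(T)=C_2/n+E_0S^2.\tag{12}$$

Let $\ell_u(y)=f(y-u)/f(y)$ and $\ell_u^\circ(y)=\ell_u(y)-uy/\sigma^2$. For small $u$ and $v$, in the inner product of $L^2(f)$,

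$$(y,\ell_u^\circ)_f=0,\qquad(\ell_u,\ell_v^\circ)_f=(\ell_u^\circ,\ell_v^\circ)_f=(\ell_u,\ell_v)_f-uv/\sigma^2.\tag{13}$$

Let $\Lambda$ and $\Lambda^\circ$ be the averages over the signs of $\prod_i\ell_{m(x_i)}(Y_i)$ and $\prod_i\ell^\circ_{m(x_i)}(Y_i)$. Lemma A.1 gives $E_0S\Lambda^\circ=0$. By (11) and the Cauchy–Schwarz inequality,

$$(1-o(1))\,t^2\omega^2\le\{E_0S(\Lambda-\Lambda^\circ)\}^2\le E_0S^2\;E_0(\Lambda-\Lambda^\circ)^2.\tag{14}$$

Let $\check m$ be an independent copy of $m$, and put
$$B=\frac{\langle m,\check m\rangle}{\sigma^2},\qquad R=\int_0^1(\ell_{m(x)}-1,\ \ell_{\check m(x)}-1)_f\,dx .$$
Expanding the square and using (13) gives the exact identity

$$E_0(\Lambda-\Lambda^\circ)^2=E\{(1+R)^n-(1+R-B)^n\}.\tag{15}$$

The variable $B$ is a weighted sum of independent signs, with variance $\beta^2=t^2\omega/\sigma^4\asymp k^{-4p-1}$. The hypothesis on $k$ gives $n\beta\to0$. By A4,
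$$(\ell_u-1,\ell_v-1)_f=Juv/\sigma^2+O\{|uv|(|u|^{1/2}+|v|^{1/2})\}.$$
Since $p\ge2$, it follows that $|R-JB|\le Ck^{-2p}k^{1/4-p/2}=o(\beta)$, uniformly in the signs.

Now use $|(1+z)^n-1-nz-\binom n2z^2|\le n^3|z|^3e^{n|z|}$ in (15). The linear terms contribute $nEB=0$. The remainders contribute $O(n^3\beta^3)$, because $B/\beta$ is sub-Gaussian with parameter one. Thus
$$E_0(\Lambda-\Lambda^\circ)^2=\tfrac12n^2\beta^2\{J^2-(J-1)^2+o(1)\}.$$
Substituting in (14) gives
$$E_0S^2\ge(1-o(1))\frac{2\sigma^4\omega}{n^2(2J-1)}.$$
Together with (9) and (12), this proves (i).

*(ii)* Take $A$ symmetric and put $G=A-I/n$, $g_1=E\sum_iG_{ii}^2$ and $g_2=E\sum_{i\ne j}G_{ij}^2$. Since $\operatorname{tr}G=0$,
$$\operatorname{Var}_0(T)=C_2/n+C_2g_1+2\sigma^4g_2.$$
Here $C_2>0$, so we may assume that $g_1=O(k/n^2)$.

The average of $E_mS$ over the signs is $-tE\sum_{i,j}G_{ij}\sum_lw_l\phi_l(x_i)\phi_l(x_j)$. By (10), (11) and the Cauchy–Schwarz inequality,
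$$(1-o(1))\,\omega\le Ck\sqrt{ng_1}+n\sqrt{\omega g_2}.$$
The first term on the right is $o(\omega)$. Hence $g_2\ge(1-o(1))\omega/n^2$, which proves (ii). ∎

### Proof of Theorem 2.2

All bounds are uniform in $m\in\mathcal M$, and $\tilde O$ hides powers of $\log n$. Put
$$D=\hat\sigma_o^2-\sigma^2,\qquad g=m_{>d},\qquad \delta=q^{1/2-p}\asymp q/\sqrt n.$$
By A5 and $p\ge2$, the ratio $q/k$ is at most a negative power of $n$, so $q\le d$ for large $n$. Moreover,

$$k=O(n^{2/5}),\qquad k^{-2p}=O(\sqrt k/n),\qquad \delta^3=O(k^{-p}q^{-1/2}),\qquad \delta^2=O(n^{-3/5}).\tag{16}$$

**Step 1: the quadratic part.** We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norm at most $r$ and their means sum to $nI$, then their sum has an eigenvalue below $n/2$ with probability at most $de^{-n/(8r)}$.

By (10), the event $n^{-1}\Phi^\top\Phi\succeq I/2$ therefore fails with probability smaller than any power of $n$. On its complement $A=I$, and the contribution to the moments below is negligible.

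On the event, $\max_i\Pi_{ii}=O(d/n)$. The absolute row sums of the matrix $(M_{ij}^2)-I$ are at most $3\max_i\Pi_{ii}$. So $\lambda$ exists and is unique for large $n$, and $\max_i|\lambda_i-1|=O(d/n)$. It follows that $A\Phi=0$, $\|A\|_{\rm op}=O(1)$ and $\|A-I\|_F^2=O(d)$.

Let bold letters denote vectors of values at the design points, and write
$$\frac{Y^\top AY}{n}-\hat\sigma_o^2=\frac{\mathbf m^\top A\mathbf m}n+\frac{2\,\mathbf m^\top A\varepsilon}n+\frac{\varepsilon^\top(A-I)\varepsilon}n=:Q_0+Q_1+Q_2.$$
All three terms are uncorrelated with $D$, because $A_{ii}=1$ and $E\varepsilon^3=0$. Also $EQ_1=EQ_2=0$, and
$$EQ_1^2=\tilde O(k^{-2p}/n)=o(V_n),\qquad EQ_2^2=O(d/n^2)=o(V_n).$$

On the event, $Q_0=(1+O(d/n))\,n^{-1}(\mathbf g^\top\mathbf g-\mathbf g^\top\Pi\mathbf g)$. The variable $n^{-1}\mathbf g^\top\mathbf g$ has mean $\|g\|^2$ and variance $O(d^{1-4p}/n)$. The variable $n^{-1}\mathbf g^\top\Pi\mathbf g$ is at most $\|g\|_\infty^2$. On the event it is also at most $2|n^{-1}\Phi^\top\mathbf g|^2$, whose mean is $O(d\|g\|^2/n)$. Hence, by (10) and (16),

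$$E(Q_0-\|g\|^2)^2=O(d^{2-4p}/n)=o(b_n^2).\tag{17}$$

**Step 2: the pilots and the transformation.** Put $r_\nu=m-\tilde m_\nu$. By (10), the summands $Y_i\sum_{j\le q}\phi_j(x_i)\phi_j(x)$ have second moment $O(q)$ and sixth moment $O(q^5)$. Rosenthal's inequality and (10) give

$$E\|r_\nu\|^2=\tilde O(q/n),\qquad \sup_xEr_\nu(x)^6=O(\delta^6).\tag{18}$$

For a function $\psi$, define
$$c(\psi)=\int\psi\rho f,\qquad v(\psi)=\sigma^2\int\psi^2f+\Bigl(\int y\psi f\Bigr)^2.$$
Both functionals are continuous on $L^2(f)$. Differentiating $\int\psi_l\ell_uf$ at $u=0$ shows that $c(\psi_l)=\int\psi_l'f$.

For the odd function (6) we have $\int y\psi^*f=\sigma^2/(2J-1)$ and $\int\psi^{*2}f=\sigma^2(4J-3)/(2J-1)^2$. Therefore
$$c(\psi^*)=1,\qquad v(\psi^*)=\frac{2\sigma^4}{2J-1}.$$

By (18), the averages defining $\hat c_l$ and $\hat v_l$ differ from their population values by $\tilde O(\delta)$ in $L^1$, uniformly in $l\le\log n$. So, outside an event of probability $\tilde O(\delta^{1/2})$, all these differences are at most $\delta^{1/2}$. Outside that event, for every fixed $l$ with $c(\psi_l)>1/2$,
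$$v(\hat\psi)\le\hat v_{\hat l}+o(1)\le\hat v_l+o(1)\le v(\psi_l)/c(\psi_l)^2+o(1).$$
In all cases $v(\hat\psi)\le8\sigma^4\log^2n$. Since members of the list approximate $\psi^*$ in $L^2(f)$,

$$Ev(\hat\psi)\le\frac{2\sigma^4}{2J-1}+o(1).\tag{19}$$

The function $u\mapsto E\psi_l'(\varepsilon+u)$ is even, and its second derivative is bounded by $l$. Given $\tilde m_2$, the average $\hat c_l$ thus has bias at most $l\|r_2\|^2$ and variance at most $l^2/n_0$. Putting $\gamma=c(\hat\psi)$, we obtain

$$E(\gamma-1)^2\le4\sum_{l\le\log n}E(\hat c_l-c(\psi_l))^2=\tilde O(1/n).\tag{20}$$

**Step 3: the nonlinear part.** Let $W$ also denote the integral operator with kernel $W$. Its norm is at most one, $Wr_\nu=Wm$, and $\|Wm\|=\tilde O(k^{-p})$.

Put $z(x)=\int\hat\psi(y+r_2(x))f(y)\,dy$. The function $u\mapsto\int\hat\psi(y+u)f(y)\,dy$ is odd, has slope $\gamma$ at zero, and has third derivative bounded by $2\log n$. So (18) gives

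$$E\|z-\gamma r_2\|^2=\tilde O(\delta^6),\qquad E\|Wz\|^2=\tilde O(k^{-2p}).\tag{21}$$

Write $\xi_i=\varepsilon_i+r_1(x_i)$ and $\zeta_i=\hat\psi(\varepsilon_i+r_2(x_i))$. Given the observations outside $\mathcal I_0$, the Hoeffding decomposition is $U=U_0+U_1+U_2$, where $U_2$ is degenerate and
$$U_0=\langle Wm,z\rangle,\qquad U_1=\frac1N\sum_{i\in\mathcal I_0}\{\xi_i\,(Wz)(x_i)+\zeta_i\,(Wm)(x_i)-2U_0\}.$$

By (20) and (21),

$$\{E(U_0-\langle m,Wm\rangle)^2\}^{1/2}=\tilde O(k^{-2p}n^{-1/2}+k^{-p}\delta^3).\tag{22}$$

This is $o(b_n)$ by (16). It is also $o(kn^{-3/2})$, by (16) and the bound $k^{-p}\delta^3=O\{(q/k)^3kn^{-3/2}\}$. Since $\operatorname{Var}(D)=C_2/n$, we get $\operatorname{Cov}(D,U_0)=o(V_n)$.

Next, $r_1$ is independent of $z$. So (18) and (21) give $EU_1^2=\tilde O(k^{-2p}/n)=o(V_n)$. By symmetry, the terms $\xi_i(Wz)(x_i)$ are uncorrelated with $D$. Since $\hat\psi$ is odd and $2\log n$-Lipschitz,
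$$\int(y^2-\sigma^2)\hat\psi(y+u)f(y)\,dy=\tilde O(|u|).$$
It follows that
$$\operatorname{Cov}(D,U_1)=\tilde O\bigl(n^{-1}\|Wm\|\,E\|r_2\|\bigr)=\tilde O(k^{3/4}/n^2)=o(V_n).$$

Finally, degeneracy gives $\operatorname{Cov}(D,U_2)=0$. For distinct $i,j\in\mathcal I_0$ it also gives
$$EU_2^2\le\frac{E\{W(x_i,x_j)^2(\xi_i\zeta_j+\xi_j\zeta_i)^2\}}{2N(N-1)}.$$
By (18), uniformly in $x_i$ and $x_j$,
$$E\{(\xi_i\zeta_j+\xi_j\zeta_i)^2\mid x_i,x_j\}=2Ev(\hat\psi)+\tilde O(\delta).$$
Since $\iint W^2\le\omega$ and $N\sim n$, (9) and (19) yield $EU_2^2\le(1+o(1))V_n/(2J-1)$.

**Step 4: conclusion.** We have
$$T^*-\sigma^2=D+(Q_0-U_0)+Q_1+Q_2-U_1-U_2.$$
By (17) and (22), $Q_0-U_0$ is within $o(b_n)$ in $L^2$ of the constant
$$\|g\|^2-\langle m,Wm\rangle=\sum_{j>d}(1-w_j)\langle m,\phi_j\rangle^2\in[0,\,L^2/a_k].$$
The other terms are centred, which gives (i).

Because $b_n^2=O(V_n)$, every term other than $D$ and $U_2$ has variance $o(V_n)$. The covariance of $D$ with each other term is also $o(V_n)$. This gives (ii) and (iii). ∎

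### Proof of Proposition 2.3

Let $m\equiv\mu\neq0$ and $c_j=\sum_{i\ne j}w_{ij}$. The variance of $T$ given the design is always at least $C_2/n$. When all denominators are positive, it equals

$$\frac{C_2}n+\frac{\sigma^4}{n^2}\sum_{i\ne j}(w_{ij}^2+w_{ij}w_{ji})+\frac{\sigma^2\mu^2}{n^2}\sum_j(1-c_j)^2.\tag{23}$$

Since $nh/\log n\to\infty$, Bernstein's inequality and a grid argument show that the kernel averages involved converge uniformly in probability. With probability tending to one, all denominators are then positive and each row has $O(nh)$ nonzero weights. Hence $\sum w_{ij}^2\ge c/h$.

Put $F(v)=\int_{-1}^vK$. Uniformly over $x_j\le h$, the same convergence gives $c_j=\chi(x_j/h)+o_P(1)$, where
$$\chi(u)=\int_0^\infty\frac{K(v-u)}{F(v)}\,dv.$$
The function $\chi$ is continuous, and $\chi(0)=\int_0^1F'/F=\log2$ for every such kernel. Since $\log 2\ne1$, we get $\sum_j(1-c_j)^2\ge cnh$ with probability tending to one. Averaging the conditional variance over the design proves the claim. ∎

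### Proof of Theorem 3.1

Rescale so that $\sigma=1$, and write $H=H(a)$. For $C\ge1$, (7) implies $a\le1$ and $n\ge Ck$. The Cauchy–Schwarz inequality applied to $2a=\int y\,(dP_a-dP_{-a})$ gives $a^2\le2H^2$.

Fix a nonzero smooth $\varphi$, supported in $(0,1)$, with $0\le\varphi\le1$ and $|\varphi^{(p)}|\le1$. With independent uniform signs $s_j$, put
$$m(x)=a\sum_{j=0}^{k-1}s_j\varphi(kx-j)\in\mathcal M.$$
The numbers $t_i=|m(x_i)|$ and $\theta=n^{-1}\sum t_i^2$ depend only on the design. We may assume that $T$ has finite maximal risk. Until the last paragraph, we condition on the design and let $E$ average over the signs and the errors.

Put $\Gamma=\prod_i(1-m(x_i)\varepsilon_i)$. Given the signs, the $i$th factor has mean one and is orthogonal to $Y_i$. Lemma A.1 therefore gives $E(\theta-S)\Gamma=\theta$. With $\bar\Gamma=E(\Gamma\mid Y)$, the Cauchy–Schwarz inequality gives

$$E(\theta-S)^2\ge\theta^2e^{-\Xi},\qquad \Xi=\log E\bar\Gamma^2.\tag{24}$$

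The $k$ cells $[j/k,(j+1)/k)$ are independent, so $\Xi$ is a sum of contributions from the cells.

Consider one cell, with sign $s$ and $r$ observations. Let $\Gamma_1$ be its factor in $\Gamma$, and let $\bar\Gamma_1=E(\Gamma_1\mid Y)$. With sums taken over the cell, put
$$\tau=\sum t_i^2\le ra^2,\qquad Z=\sum t_iY_i,\qquad \hat s=E(s\mid Y).$$
If $\tau>1$, the contribution of the cell is at most $\log E\Gamma_1^2\le\tau\le\tau^2$.

If $\tau\le1$, expand $\Gamma_1=1-(sZ-\tau)+R$. Orthogonality of the products of errors gives $ER^2\le e^\tau-1-\tau\le\tau^2$. Since $E\bar\Gamma_1=1$, the contribution is at most

$$\operatorname{Var}(\bar\Gamma_1)\le2E\hat s^2Z^2+2\tau^2.\tag{25}$$

Let $p_\pm$ be the joint densities of the responses in the cell given $s=\pm1$, with respect to a common dominating measure. Then
$$E\hat s^2Z^2=\int Z^2\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int Z^2(\sqrt{p_+}-\sqrt{p_-})^2=2\tau+2\tau^2-2\int Z^2\sqrt{p_+p_-}.$$

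For $|u|\le a$, the measure $\sqrt{dP_u\,dP_{-u}}$ is symmetric and has mass at least $1-H^2/2$. Its second moment is at least $1-2H\sqrt{\mu_4}$, because
$$\int y^2\bigl(\sqrt{dP_u}-\sqrt{dP_{-u}}\bigr)^2\le H\{2(\mu_4+7)\}^{1/2}\le4H\sqrt{\mu_4}.$$
By symmetry, the cross terms of $Z^2$ integrate to zero against $\sqrt{p_+p_-}$. Hence
$$\int Z^2\sqrt{p_+p_-}\ge\tau\bigl(1-rH^2/2-2H\sqrt{\mu_4}\bigr).$$
In both cases, by (25), the cell therefore contributes at most
$$6\tau^2+2\tau\bigl(rH^2+4H\sqrt{\mu_4}\bigr)\le14r^2a^2H^2+8ra^2H\sqrt{\mu_4}.$$

Now average over the design. The squared cell counts have expected sum at most $2n^2/k$, so (7) gives
$$E\Xi\le28n^2a^2H^2/k+8na^2H\sqrt{\mu_4}\le0.36.$$
Since $\Xi\ge0$, we have $P(\Xi>2)\le1/4$. For large $C$, Chebyshev's inequality gives $P(\theta<a^2\|\varphi\|^2/2)\le1/4$. By (24), $E(\theta-S)^2\ge c_1a^4$, where $c_1>0$ depends only on $p$. Finally,
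$$T-\hat\sigma_o^2=(\theta-S)+\frac2n\sum_im(x_i)\varepsilon_i,$$
and the last term has second moment at most $4a^2/n\le4a^4/C$. Taking $C\ge16/c_1$ gives $E(T-\hat\sigma_o^2)^2\ge c_1a^4/4$. The maximal risk is at least this average. ∎

### Proof of Corollary 3.2

Since $|\sqrt{\ell_u}-1|\le|\ell_u-1|$, A4 gives $H(a)^2\le5Ja^2/\sigma^2$ for small $a$. Take
$$k=\bigl\lceil(500\,n^2L^4J/\sigma^4)^{1/(4p+1)}\bigr\rceil.$$
Then $na^2\to\infty$ and $ka^2\to0$, so (7) holds for large $n$. Theorem 3.1 gives the lower bound. This $k$ also satisfies A5, and Theorem 2.2(iii) gives the upper bound because $2J-1\ge J$. ∎
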